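\documentclass[preprint,titlepage,nobibnotes,nofootinbib]{revtex4-2}
\usepackage{amsthm,amsmath,amssymb,bm,braket,graphicx,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\maj}{maj}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Linear-Toffoli Quantum Adders of Inverse-Ackermann Reaction Depth via Masked Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact binary addition by Clifford+Toffoli circuits with mid-circuit measurements and feed-forward, where Clifford gates and classical processing are free. We construct $n$-bit adders with $O(n)$ qubits whose Toffoli depth and reaction depth are both $O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. They use $(2+o(1))n$ Toffoli gates out of place and $(3+o(1))n$ in place. Earlier exact adders with $O(n)$ Toffoli gates have at least logarithmic reaction depth, and the lowest counts among the low-depth ones are about $3n$ and $5n$. The main tool is an exact implementation of any layer of multi-controlled Toffoli gates on $n$ qubits with $O(n)$ Toffoli gates and a \emph{constant} number of rounds of feed-forward. No rotation gates or externally supplied catalysts are needed. The output is correct for every sequence of measurement outcomes, and the resource bounds hold with probability $1-n^{-\omega(1)}$ on every input.
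\end{abstract}

\maketitle

\section{Introduction}

Let $a$ and $b$ be $n$-bit integers, and put $g_i=a_ib_i$ and $p_i=a_i\oplus b_i$. The carries of $a+b$ satisfy
\begin{align}
    c_0=0,\qquad c_{i+1}=g_i\oplus p_ic_i,\qquad 0\leq i\leq n-1.
    \label{eq:carry}
\end{align}
Computing them is a prefix problem for the affine maps $c\mapsto g_i\oplus p_ic$. A quantum adder must solve it coherently and erase all intermediate values.

Quantum adders are usually compared by their \emph{Toffoli count} and \emph{Toffoli depth}, with Clifford gates treated as free. When measurements are allowed, Toffoli depth alone says little: teleportation moves all non-Clifford gates into one layer and leaves a long chain of adaptive measurements \cite{fowler}. The length of that chain is the \emph{reaction depth} \cite{gidneyblock,kang}. We therefore count \emph{rounds}, each consisting of one Toffoli layer and one step of feed-forward. The number of rounds bounds the Toffoli depth. It also bounds the reaction depth, up to a factor of two for magic state injection.

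Gidney's ripple-carry adder \cite{gidneyhalving} has $n-1$ Toffoli gates and takes $\Theta(n)$ rounds. Draper, Kutin, Rains, and Svore \cite{draper} used a prefix circuit to reach $O(\log n)$ rounds with $O(n)$ gates. Later work lowered the Toffoli count \cite{thapliyal,gidneyblock}, removed the auxiliary qubits \cite{nie}, or improved the coefficient of $\log n$ (see Table~\ref{table:adders}). Wang et al.\ \cite{wang} obtained Toffoli depth $\log n+O(1)$ with $O(n\log n)$ gates. Sobczyk and Zouzias \cite{sz} derived prefix circuits from a Kronecker decomposition of the triangular all-ones matrix, and obtained $1.893\log n+O(1)$ with $O(n)$ gates. We know of no exact Clifford+Toffoli adder for binary inputs with $O(n)$ Toffoli gates and $o(\log n)$ rounds.

Smaller depths are known in other settings. With unbounded fan-out and arbitrary rotations, the $n$-qubit Toffoli gate has exact circuits of linear size and depth $O(\log^*n)$ \cite{hs}, and of size $O(n\log n)$ and constant depth \cite{tt}. Addition has linear size and depth $O(\log^*n)$ in that model \cite{ttk}. The small rotations in these circuits have no exact Clifford+Toffoli implementation. Moreover, an exact constant-depth Toffoli gate in that model needs superlinear total gate arity \cite{sizeaccuracy}. Another option is to change the encoding of the integers, approximately \cite{runways} or exactly. Epperly, Kim, and Lee \cite{ekl} add in constant Toffoli depth with $O(n)$ gates, in an encoding whose conversion to binary is a discrete logarithm. Finally, Gosset, Kothari, and Zhang \cite{gkz} use random parities to approximate a multi-controlled Toffoli gate within error $\epsilon$ by $O(\log(1/\epsilon))$ non-Clifford gates. Exact implementations of this gate, and of addition, need $\Omega(n)$ of them even with feed-forward \cite{bchk}.

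\begin{table*}[htb]
\centering
\caption{Exact Clifford+Toffoli adders for binary inputs with $O(n)$ qubits. Lower-order terms are omitted in the first three rows, which follow \cite{gidneyblock}. The parameter $s$ is a block length.}
\footnotesize
\setlength{\tabcolsep}{8pt}
\resizebox{\columnwidth}{!}{
\begin{tabular}{r r r c l}
\hline
Toffolis, out of place & Toffolis, in place & Rounds & Measurements & Reference\\\hline\hline
$n$ & $n$ & $\Theta(n)$ & yes & Gidney \cite{gidneyhalving}.\\
$5n$ & $10n$ & $\Theta(\log n)$ & no & Draper et al.\ \cite{draper}.\\
$4n$ & $7n$ & $\Theta(\log n)$ & yes & Thapliyal et al.\ \cite{thapliyal}.\\
$3n+O(n/s)$ & $5n+O(n/s)$ & $\Theta(s+\log n)$ & yes & Gidney \cite{gidneyblock}.\\
$O(n)$ & --- & $1.893\log n+O(1)$ & no & Sobczyk--Zouzias \cite{sz}.\\
$\mathbf{2}n+O(n/s)$ & $\mathbf{3}n+O(n/s)$ & $O(s+\bm{\alpha}(n))$ & yes & Theorem \ref{thm:main}.$^{(1)}$\\\hline
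\multicolumn{5}{l}{$^{(1)}$ For $s\leq\sqrt n$. The bounds hold with probability $1-n^{-\omega(1)}$.}
\end{tabular}}
\label{table:adders}
\end{table*}

\paragraph{Contributions.}
All our circuits are exact and use feed-forward. Their resource bounds hold with probability $1-n^{-\omega(1)}$.
\begin{itemize}
    \item Addition takes $O(\alpha(n))$ rounds and $O(n)$ qubits, with $(2+o(1))n$ Toffoli gates out of place and $(3+o(1))n$ in place (Theorem~\ref{thm:main}).
    \item Any layer of multi-controlled Toffoli gates on $n$ qubits takes $O(1)$ rounds and $O(n)$ Toffoli gates and qubits (Theorem~\ref{thm:layer}). This is optimal up to constant factors.
    \item Comparison and incrementation take $O(1)$ rounds and $O(n)$ Toffoli gates. Addition takes $O(1)$ rounds with $O(n\log^*n)$ Toffoli gates (Theorem~\ref{thm:constant}).
\end{itemize}
The results are asymptotic, and the constants in Theorem~\ref{thm:layer} are very large. They do not bound the number or depth of Clifford gates.

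The classical adder of Chandra, Fortune, and Lipton \cite{cfl} reaches inverse-Ackermann depth using wide AND gates. Random parities do not suffice to simulate it. It has very many gates whose fan-in $B$ is unbounded but far below $\log n$, and hashing these to fewer than $B$ bits will fail on some of them. We instead hash coherently, so that the failure amplitude does not depend on the input. We then multiply the residual state by a random field element held in superposition and measure the product. This \emph{masked measurement} reveals which gates failed and nothing about the data, so the classical controller can apply an expensive repair to those gates alone. Multiplicative masking comes from secure multiparty computation \cite{bib}.

\paragraph{Notation and model.}
Logarithms are in base two, $[E]$ is the indicator of a statement $E$, and $\ket{+}$ is the uniform superposition on a register of any length. Let $\lambda_0(n)=\lceil n/2\rceil$. For $d\geq1$, let $\lambda_d(n)$ be the number of applications of $\lambda_{d-1}$ needed to bring $n$ down to $1$. These functions are nondecreasing, with $\lambda_1(n)=\lceil\log n\rceil$ and $\lambda_2(n)=\log^*n$. The inverse Ackermann function is $\alpha(n)=\min\{d\geq1:\lambda_d(n)\leq3\}$.

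A \emph{round} consists of a Clifford circuit, a layer of disjoint three-qubit Toffoli gates, another Clifford circuit, and computational-basis measurements. A classical controller chooses each round from the earlier outcomes, and its running time is not counted. Auxiliary qubits start in $\ket{0}$. The \emph{cost} of a run is its number of Toffoli gates plus its number of auxiliary qubits.

A circuit implements an isometry $U$ \emph{exactly} if, for every sequence $o$ of outcomes, it acts as $\ket{\psi}\mapsto U\ket{\psi}\otimes\ket{\gamma_o}$. Here $\ket{\gamma_o}$ is an unnormalized vector on discarded qubits that does not depend on $\ket{\psi}$. The distribution of $o$ is then independent of the input. \emph{With high probability} means with probability $1-n^{-\omega(1)}$ over $o$. Our circuits have polynomial cost and length for every $o$, so the bounds also hold in expectation. The \emph{oracle} of a function $f$ is the map $\ket{x,y}\mapsto\ket{x,y\oplus f(x)}$.

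\section{Multi-controlled Toffoli gates}
\label{sec:toffoli}

In this section we implement wide Toffoli gates in a constant number of rounds, first at quasi-polynomial cost and then at linear cost. A \emph{counting circuit} is a Boolean circuit whose gates are arbitrary symmetric functions. We use three known facts.
\begin{description}
    \item[Multiplication] Multiplication in $\FF_{2^m}$ has bilinear rank $O(m)$ over $\FF_2$ \cite{chudnovsky,stv}. Its oracle therefore has Toffoli depth two and cost $O(m)$ \cite[Proposition 1]{ekl}.
    \item[Inversion] Inversion in $\FF_{2^m}$ has counting circuits of constant depth and polynomial size. Indeed, $z^{-1}=\prod_{j=1}^{m-1}z^{2^j}$, and each factor is linear in $z$. View the factors as $0/1$ polynomials and evaluate them at $2^{m^2}$. Their product can then be read from an iterated integer product, which is in $\mathsf{TC}^0$ \cite{hab}. The final reduction is linear.
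    \item[Approximation] Every one-qubit state can be prepared within distance $\delta$ by a Clifford+Toffoli circuit with $\mathrm{polylog}(1/\delta)$ gates, using auxiliary qubits \cite[Section 8]{ksv}.
\end{description}

\paragraph{Keys.}
Let $M=2^k\geq2$ and $\zeta=e^{2\pi i/M}$. A \emph{unary register} has $M$ qubits and stores $r\in\ZZ_M$ as the string $\bm e_r$ with a single one in position $r$. The state
\begin{align*}
    \ket{f_\kappa}=M^{-1/2}\sum_{r\in\ZZ_M}\zeta^{-\kappa r}\ket{\bm e_r}
\end{align*}
is an eigenvector of the cyclic shift with eigenvalue $\zeta^\kappa$. An \emph{$(M,N)$-key} is any state of $N$ unary registers supported on the span of the vectors $\ket{f_\kappa}^{\otimes N}$ with $\kappa$ odd. It may be entangled with discarded qubits.

The next lemma combines several known ideas. Part (a) is the circuit of \cite{hs,tt}, with rotations obtained by phase kickback as in \cite{ksv,kim,kimlaakkonen}. As in catalytic embeddings \cite{amy}, the result is the same for every Galois conjugate of $\zeta$. The comparison test in part (b) is related to Fourier state distillation \cite{jones}.

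\begin{lemma}\label{lem:keys}
There is a constant $c\geq1$ with the following property. Let $S\geq2$, and let $M=2^k$ satisfy $S<M\leq2S$.
\begin{enumerate}
    \item[(a)] Given an $(M,2M^3)$-key, the oracle of any counting circuit with at most $S$ wires and depth $D$ has an exact unitary implementation of Toffoli depth $O(D)$ and cost $S^{O(1)}$. The key is unchanged.
    \item[(b)] There is a circuit with $O(1)$ rounds and cost $2^{O((\log S)^c)}$ that reports success with probability at least $1/2$. Whenever it reports success, it outputs an $(M,2M^3)$-key.
\end{enumerate}
\begin{proof}
(a) Fix an odd $\kappa$, suppose that all key registers hold $\ket{f_\kappa}$, and put $\xi=\zeta^\kappa$. Shifting a register by $t$ places under the control of a qubit $y$ applies the phase $\xi^{ty}$. A shift is a product of two involutions, and CNOT gates can copy the control. So this takes two layers of controlled swaps and has cost $O(M)$. With one register for each phase, we can apply in constant Toffoli depth any collection of phases $\xi^{tyy'}$, where $y$ and $y'$ are parities of qubits.

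Let $x$ have $h<M$ bits, let $0\leq t\leq h$, and put $w=\sum_ix_i-t$. We test whether $w=0$, using a target qubit $v$.
\begin{enumerate}
    \item For $0\leq j<k$, prepare a qubit $y_j$ in $\ket{+}$, apply $\xi^{2^{k-1-j}wy_j}$, and apply a Hadamard gate. If $w=0$, the register $y$ is now $\ket{0^k}$. Otherwise $w$ is an odd multiple of $2^j$ for some $j<k$. Since $\xi^{2^{k-1}}=-1$, that qubit $y_j$ is now $\ket{1}$.
    \item For every $J\subseteq\{0,\ldots,k-1\}$, apply $\xi^{v\cdot\bigoplus_{j\in J}y_j}$. A nonzero $y$ has exactly $2^{k-1}$ odd parities, so the total phase is $(-1)^{v[y\neq0]}=(-1)^{v[w\neq0]}$.
    \item Undo the first step.
\end{enumerate}
Each step consists of at most $M^2$ phases of the permitted kind. Up to Clifford gates on $v$, the result is the oracle of $[w=0]$. It does not depend on $\kappa$. By linearity, any $(M,M^2)$-key gives the same oracle and is left unchanged.

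A symmetric gate of fan-in $h$ is an XOR of at most $h+1$ such tests, so the circuit needs at most $2S<2M$ tests. We give each test $M^2$ registers, evaluate the circuit layer by layer, copy the output, and uncompute.

(b) We use postselection to prepare small states in one round. Suppose that a unitary circuit prepares a state with $T$ Toffoli gates, which we write as CCZ gates. Prepare $T$ copies of $\mathrm{CCZ}\ket{+}$. Replace each gate by three CNOT gates from its qubits to one copy, and measure all copies at the end. With probability $8^{-T}$ all outcomes are zero, and the state is then exactly the desired one. Among $8^T\ell$ parallel attempts, at least one succeeds except with probability $e^{-\ell}$.

First we prepare small keys. For any power of two $M'$ and any $N'$, the vector $\sum_{\kappa\text{ odd}}\ket{f_\kappa}^{\otimes N'}$ is proportional to
\begin{align*}
    \sum_{r_1+\cdots+r_{N'}=0}\ket{\bm e_{r_1},\ldots,\bm e_{r_{N'}}}
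    -\sum_{r_1+\cdots+r_{N'}=M'/2}\ket{\bm e_{r_1},\ldots,\bm e_{r_{N'}}},
\end{align*}
with sums in $\ZZ_{M'}$. To prepare it, put $N'-1$ binary registers in $\ket{+}$ and the last one in $(\ket{0}-\ket{M'/2})/\sqrt2$. Subtract the others from the last, and convert all of them to unary. This takes $\mathrm{poly}(M'N')$ gates. Choose $3k<M'\leq6k$ and $N'=M'^2$. Postselection then gives such a small key in one round, at cost $2^{\mathrm{poly}(k)}\ell$ and with failure probability at most $e^{-\ell}$.

By part (a), one small key lets us test whether a register of at most $3k$ bits equals a given string. With $M^3$ small keys we can apply any permutation of $3k$-bit strings in constant Toffoli depth. We compute the indicator of every possible string, use the indicators to rewrite the register with CNOT gates, and clear them by testing the new contents. We can similarly convert a $k$-bit register to unary.

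Now let $N=2M^3$, and let $\ket{\hat f_\kappa}$ be the binary version of $\ket{f_\kappa}$. The state $\ket{\hat f_1}^{\otimes N}$ is a product of $kN$ one-qubit states. Approximate each within $1/(10kN)$ by a circuit of $\mathrm{poly}(k)$ gates, and prepare each separately by postselection. Then perform the following tests.
\begin{itemize}
    \item Measure $X$ on the top bit of the first register and require the value $-1$. This operator adds $M/2$, so the test projects onto odd $\kappa$.
    \item For each pair of adjacent registers, prepare $t\in\ZZ_M$ in $\ket{+}$ and apply $(t,r,r')\mapsto(t,r+t,r'-t)$. Measure $t$ in the Hadamard basis and require the outcome zero. This multiplies $\ket{\hat f_\kappa}\ket{\hat f_{\kappa'}}$ by $M^{-1}\sum_t\zeta^{(\kappa-\kappa')t}=[\kappa=\kappa']$. Two batches cover all adjacent pairs.
\end{itemize}
Together, the tests project onto the span of the $\ket{\hat f_\kappa}^{\otimes N}$ with $\kappa$ odd. If they pass, conversion to unary gives an exact key. The tested state is within $1/10$ of a unit vector in this span, so they pass with probability at least $0.8$. We need $2^{O(k)}$ postselected states in total, and $\ell=O(k)$ provides all of them with probability at least $0.9$. The total cost is $2^{\mathrm{poly}(k)}$.
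\end{proof}
\end{lemma}

\paragraph{A hash with input-independent failure.}
The $B$-qubit Toffoli gate is Clifford-equivalent to the gate $\ket{x}\mapsto u(x)\ket{x}$, where $u(x)=(-1)^{[x=0]}$. Regard $x$ as an element of $\FF_{2^B}$. Fix $1\leq h\leq B$, put $\eta=2^{-h}$, and let $\pi$ select the first $h$ bits of a field element. For uniform $r$, the test $\pi(rx)=0$ always accepts $x=0$, and it wrongly accepts any other $x$ with probability $\eta$. Observing such an error would reveal that $x\neq0$. We remove this asymmetry with two dummy strings.

Let $v=(r,r_1,r_2,e)$, where $r\in\FF_{2^B}$, the strings $r_1,r_2$ have $h$ bits, and $e$ is a bit. Thus $v$ has $m=B+2h+1$ bits. Define
\begin{align}
    \varphi(Z_0,Z_1,Z_2;e)&=(-1)^{Z_0+e\maj(Z_0,Z_1,Z_2)},\nonumber\\
    \ket{\varphi_x}&=2^{-m/2}\sum_v\varphi\big([\pi(rx)=0],[r_1=0],[r_2=0];e\big)\ket{v}.
    \label{eq:phi}
\end{align}

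\begin{lemma}\label{lem:sign}
There are permutations $T_x$ of $\{0,1\}^m$ such that
\begin{align}
    \ket{\varphi_x}=u(x)\left((1-\eta)^2\ket{+}+T_x\ket{\chi}\right)
    \label{eq:split}
\end{align}
for every $x$. Here $\ket{\chi}$ does not depend on $x$, and $T_x\ket{\chi}$ is orthogonal to $\ket{+}$. Both $(x,v)\mapsto T_xv$ and $(x,v)\mapsto T_x^{-1}v$ have counting circuits of constant depth and size $B^{O(1)}$.
\begin{proof}
We first arrange that $\ket{\varphi_x}=u(x)T_x\ket{\varphi_1}$. For $x\neq0$, let $T_x$ replace $r$ by $r/x$.

For $x=0$, define the \emph{type} of $v$ to be $(Z_0Z_1Z_2;e)$, where $Z_0,Z_1,Z_2$ indicate which of the three strings $\pi(r),r_1,r_2$ vanish. The \emph{weight} of a type is $Z_0+Z_1+Z_2$. The amplitudes of $\ket{\varphi_1}$ are negative exactly on the types
\begin{align*}
    (100;0),\quad(100;1),\quad(110;0),\quad(101;0),\quad(011;1),\quad(111;0).
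\end{align*}
The amplitudes of $-\ket{\varphi_0}$ have sign $(-1)^{e(Z_1\vee Z_2)}$, so they are negative exactly on
\begin{align*}
    (010;1),\quad(001;1),\quad(110;1),\quad(101;1),\quad(011;1),\quad(111;1).
\end{align*}
Both lists have weights $1,1,2,2,2,3$. Choose a weight-preserving permutation $\tau$ of the sixteen types that sends the first list to the second. For each type $\theta$, a fixed rearrangement of $\pi(r),r_1,r_2$, together with a possible flip of $e$, maps the strings of type $\theta$ bijectively onto those of type $\tau(\theta)$. These maps define $T_0$, and $T_0\ket{\varphi_1}=-\ket{\varphi_0}$. All the maps $T_x^{\pm1}$ consist of a constant number of zero tests, selections, and field operations.

Averaging first over $e$, we get
\begin{align*}
    \braket{+|\varphi_1}=(1-\eta)(1-\eta^2)-\eta(1-\eta)^2=(1-\eta)^2.
\end{align*}
Set $\ket{\chi}=\ket{\varphi_1}-(1-\eta)^2\ket{+}$. The claims follow because every permutation fixes $\ket{+}$.
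\end{proof}
\end{lemma}

It remains to distinguish the two terms of Eq.~\eqref{eq:split} without learning anything else. A direct test would need another wide Toffoli gate. The masked measurement needs only field multiplications, unless it finds the second term.

\begin{theorem}\label{thm:layer}
Any layer of multi-controlled Toffoli gates acting on disjoint subsets of $n$ qubits has an exact implementation that, with high probability, takes $O(1)$ rounds and has cost $O(n)$.
\begin{proof}
By padding with zeros, we may assume that each gate applies the phase $u(x)$ to a register whose length $B$ is a power of two. If there are $n_B$ gates of length $B$, then $\sum_BBn_B\leq2n$. Gates with $B$ below a constant $B_0$ are implemented by ordinary Toffoli gates.

\emph{One gate.} Assume for now that the keys for Lemma~\ref{lem:keys}(a) are available.
\begin{enumerate}
    \item Prepare $\rho,\rho'\in\FF_{2^m}$ in $\ket{+}$, compute $\mu=\rho\rho'$, and measure it. If $\mu\neq0$, the two registers are left in a state proportional to $\sum_{\rho\neq0}\ket{\rho}\ket{\mu/\rho}$. If $\mu=0$, go to the repair.
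    \item Prepare $v$ in $\ket{+}$ and apply the phase in Eq.~\eqref{eq:phi}. To do so, compute $rx$, call the oracle of a constant-depth counting circuit with $O(h)$ wires on a target in $\ket{-}$, and uncompute $rx$. Apply $H^{\otimes m}$ to $v$, and regard its contents as $z\in\FF_{2^m}$.
    \item Compute $y=\rho z$ and measure it. If $y=0$, stop. Otherwise go to the repair.
\end{enumerate}
Since $\rho\neq0$, the outcome $y=0$ projects exactly onto $z=0$. By Eq.~\eqref{eq:split}, the input $\ket{x}$ is multiplied by $(1-\eta)^2u(x)$, and the other registers are independent of $x$.

If $\mu=0$, the data have not been touched, and the repair applies $u(x)$ directly by Lemma~\ref{lem:keys}. If $y\neq0$, exactly one value $\rho=y/z$ survives for each $z\neq0$. Up to a factor independent of $x$, the state is
\begin{align*}
    \ket{x}\sum_{z\neq0}\bra{z}H^{\otimes m}\ket{\varphi_x}\,\ket{z}\ket{y/z}\ket{\mu z/y}.
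\end{align*}
The controller knows $y$ and $\mu$, so Lemma~\ref{lem:keys} and the inversion circuit can clear the last two registers. Applying $H^{\otimes m}$ again leaves $u(x)\ket{x}T_x\ket{\chi}$. We now apply $T_x^{-1}$ in place, by computing its value in a fresh register and clearing the old register with $T_x$. The result is $u(x)\ket{x}\ket{\chi}$.

The implementation is therefore exact for all outcomes. The probability of a repair is at most
\begin{align*}
    2\cdot2^{-m}+1-(1-\eta)^4\leq5\eta.
\end{align*}
Repairs of different gates are independent events, because the outcome distribution of each gate is independent of its input state.

\emph{Parameters.} A repair makes $O(1)$ oracle calls to circuits of constant depth and size $B^{O(1)}$. For $B_0$ large enough, a repair and one attempt to prepare its key together cost at most $Q(B):=2^{(\log B)^{c+1}}$. Choose $h=\lceil(\log B)^{c+2}\rceil+3$, so that
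\begin{align}
    5\eta\leq Q(B)^{-\log B}.
    \label{eq:rare}
\end{align}
For $B_0$ large enough we have $h\leq B$. Also, the oracle call in Step 2 and one attempt to prepare its key then cost $2^{O((\log h)^c)}\leq\sqrt B$. The rest of Steps 1--3 costs $O(B)$.

\emph{Many gates.} Put $t=\lceil\log^2n\rceil$. Whenever $q\geq1$ keys of one size are needed, run $4(q+t)$ preparations in parallel and let the controller assign the successful ones. By Hoeffding's inequality, there are too few with probability at most $e^{-t/2}$. Steps 1--3 for all gates, including their keys, therefore cost
\begin{align*}
    \sum_BO\big(Bn_B+(n_B+t)\sqrt B\big)=O(n).
\end{align*}
Keys for repairs are prepared only after the number $q_B$ of repairs of length $B$ is known. There are two cases.

If $Q(B)\leq\sqrt n$, the mean of $q_B$ is at most $n_B/Q(B)$. By Chernoff's bound, $q_B\leq6n_B/Q(B)+t$ except with probability $2^{-t}$. These repairs cost $O((q_B+t)Q(B))=O(n_B+t\sqrt n)$. The sum over the $O(\log n)$ lengths is $O(n)$.

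If $Q(B)>\sqrt n$, then $\log B>(\tfrac12\log n)^{1/(c+1)}$. By Eq.~\eqref{eq:rare}, $q_B=0$ except with probability $n^{1-(\log B)/2}=n^{-\omega(1)}$.

All gates proceed in parallel, and each stage takes $O(1)$ rounds. If there are too few keys, or some $q_B$ exceeds its bound, we run the pending oracles by ordinary reversible circuits of polynomial size. This preserves exactness and happens with probability $n^{-\omega(1)}$.
\end{proof}
\end{theorem}

This is consistent with the lower bound of \cite{sizeaccuracy}, which concerns unitary circuits and also charges for CNOT and fan-out gates.

\section{Prefix circuits with few AND wires}
\label{sec:prefix}

Theorem~\ref{thm:layer} suggests a classical cost measure. An \emph{XOR--AND circuit} has free affine operations over $\FF_2$ and AND gates of any fan-in. Its number of \emph{AND wires} is the total fan-in of its AND gates. Its \emph{AND depth} is the largest number of AND gates on a path.

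The \emph{summary} of an interval is the pair $(G,P)$ for which Eq.~\eqref{eq:carry} sends an incoming carry $C$ to the outgoing carry $G\oplus PC$. Thus $P=\prod_ip_i$ and $G=\bigoplus_ig_i\prod_{j>i}p_j$, with indices in the interval.

\begin{lemma}\label{lem:products}
The prefix products of $m$ bits, and the summary of an interval of length $m$, can be computed with $O(m)$ AND wires and constant AND depth.
\begin{proof}
Pad the bits with ones to length $s^2$, where $s=\lceil\sqrt m\rceil$, and split them into blocks $\bm p_0,\ldots,\bm p_{s-1}$. Compute the product of each block, and then the vector $\bm q$ of prefix products of these $s$ values. Put $\bm f(j)=\bm q(j-1)\oplus\bm q(j)$, with $\bm q(-1)=1$. The vector $\bm f$ marks the first block containing a zero, if there is one. Select that block as $\bigoplus_j\bm f(j)\bm p_j$, and compute its vector $\bm w$ of prefix products. The required vector is
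\begin{align}
    (\bm q\otimes\bm1_s)\oplus(\bm f\otimes\bm w).
    \label{eq:kron}
\end{align}
Indeed, it is all ones before the marked block, equals $\bm w$ on that block, and vanishes afterwards. Each of the five stages is one AND layer with at most $2s^2$ wires. For the summary, compute the suffix products in the same way and use $m$ more binary AND gates.
\end{proof}
\end{lemma}

When a zero is present, the output is a column of the strictly upper triangular all-ones matrix. Eq.~\eqref{eq:kron} is the two-term Kronecker decomposition of \cite[Theorem 1]{sz}, applied to that column.

The next recursion is due to Chandra, Fortune, and Lipton \cite{cfl}. We include a proof for our cost measure because we need the dependence on $d$.

\begin{theorem}\label{thm:prefix}
There is a constant $K$ such that, for all $n,d\geq1$, the carries $c_1,\ldots,c_n$ in Eq.~\eqref{eq:carry} can be computed from the $g_i,p_i$ with at most $Kdn\lambda_d(n)$ AND wires and AND depth at most $Kd$. They can also be computed with $O(n)$ AND wires and AND depth $O(\alpha(n))$.
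\begin{proof}
The case $n=1$ needs no gates. Otherwise let $B_0=n$ and $B_{\ell+1}=\lambda_{d-1}(B_\ell)$. This sequence reaches $1$ after $\lambda_d(n)$ steps. Level $0$ consists of the whole interval. Level $\ell+1$ is obtained by cutting each interval of level $\ell$ into pieces of length $B_{\ell+1}$, of which the last may be shorter.

For a piece $J$ of an interval $I$, let $C(J)$ be the carry entering $J$ when the carry entering $I$ is zero. Then
\begin{align}
    c_{j+1}=g_j\oplus\bigoplus_{J\ni j}C(J)\prod_{i\in J,\ i\leq j}p_i,
    \label{eq:levels}
\end{align}
where $J$ ranges over levels $1,\ldots,\lambda_d(n)$. To check this, expand $c_{j+1}=\bigoplus_{i\leq j}g_ip_{i+1}\cdots p_j$. Each term with $i<j$ occurs exactly once in Eq.~\eqref{eq:levels}, at the first level that separates $i$ from $j$.

We process all levels in parallel. By Lemma~\ref{lem:products}, the summaries and prefix products of the pieces of one level, together with the final multiplications in Eq.~\eqref{eq:levels}, take at most $Kn$ wires and depth $K$ for a suitable $K$.

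The values $C(J)$ inside an interval $I$ of level $\ell$ form a carry problem on the summaries of all pieces except the last. Its length is $m\leq|I|/B_{\ell+1}$. If $d=1$, then $m\leq1$ and no gates are needed. If $d>1$, induction gives depth at most $K(d-1)$ and at most
\begin{align*}
    K(d-1)m\lambda_{d-1}(m)\leq K(d-1)mB_{\ell+1}\leq K(d-1)|I|
\end{align*}
wires. Each level thus needs at most $Kdn$ wires and depth at most $Kd$.

For the second statement, take $d=\alpha(n)$ and cut the input into pieces of length $d$. Compute their summaries by Lemma~\ref{lem:products}. Apply the first statement to all summaries except the last, using at most $Kd(n/d)\cdot3$ wires. Finish each piece serially from its incoming carry. This last stage has $2n$ wires and depth $d$.
\end{proof}
\end{theorem}

\section{Quantum adders}
\label{sec:adders}

We first combine the two previous sections, and then reduce the leading constant of the Toffoli count.

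\begin{theorem}\label{thm:constant}
Suppose that an XOR--AND circuit has at most $W$ inputs, outputs, and AND wires, and AND depth $1\leq D\leq\sqrt W$. Its oracle has an exact implementation with $O(D)$ rounds and cost $O(W)$, with probability $1-W^{-\omega(1)}$. In particular, the following operations on $n$-bit integers have exact implementations that meet the stated bounds with high probability:
\begin{enumerate}
    \item[(a)] comparison and in-place incrementation, with $O(1)$ rounds and cost $O(n)$;
    \item[(b)] in-place addition, with $O(d)$ rounds and cost $O(dn\lambda_d(n))$, for $1\leq d\leq\alpha(n)$.
\end{enumerate}
\begin{proof}
Give every AND gate a fresh output qubit and its own copies of its inputs, computed by CNOT and NOT gates. A layer with $W_j$ wires becomes a layer of disjoint multi-controlled Toffoli gates on at most $2W_j$ qubits. Apply Theorem~\ref{thm:layer} with $2W_j+\lceil\sqrt W\rceil$ in place of $n$. Then copy the outputs and run the layers backwards. The cost is $O(W+D\sqrt W)=O(W)$, and a union bound gives the probability.

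The comparison $[a>b]$ is the outgoing carry when $a$ is added to the bitwise complement of $b$. Incrementing and decrementing need only prefix products. Lemma~\ref{lem:products} covers these functions, and Theorem~\ref{thm:prefix} covers addition and subtraction. To work in place, compute the result in a fresh register, clear the old register with the inverse operation, and swap the two.
\end{proof}
\end{theorem}

\paragraph{Selecting carries by measurement.}
Gidney's block adder \cite{gidneyblock} spends two Toffoli gates per bit to evaluate both possible incoming carries, and a third to select between them. We replace the selection by a measurement. The true incoming carry is masked by a trial carry prepared in $\ket{+}$, so measuring their XOR reveals nothing about the input. Uniform qubits at block boundaries also appear, with a different purpose, in carry runways \cite{runways}.

We use the standard \emph{erasure rule} \cite{gidneyhalving}. Suppose that a qubit holds the value of a polynomial $f$ of degree at most two in the other qubits. Measuring it in the $X$ basis gives a uniform outcome $o$ and leaves the phase $(-1)^{of}$, which $Z$ and CZ gates remove. This erases the qubit exactly, in one round and without Toffoli gates.

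\begin{theorem}\label{thm:main}
Let $1\leq s\leq\sqrt n$ be an integer. The maps
\begin{align*}
    \ket{a,b}\mapsto\ket{a,b,a+b}\qquad\text{and}\qquad\ket{a,b}\mapsto\ket{a,(a+b)\bmod2^n}
\end{align*}
have exact implementations that, with high probability, use $O(s+\alpha(n))$ rounds and $O(n)$ qubits, and have $2n+O(n/s)$ and $3n+O(n/s)$ Toffoli gates, respectively. For $s=\alpha(n)$ this gives $O(\alpha(n))$ rounds, with $(2+o(1))n$ and $(3+o(1))n$ Toffoli gates.
\begin{proof}
Cut the positions into $\lceil n/s\rceil$ blocks of length $s$. A shorter last block is treated in the same way. Within a block we use local indices $0,\ldots,s-1$. Let $C_j$ be the carry entering block $j$. By Theorems~\ref{thm:prefix} and~\ref{thm:constant}, the oracle that computes all boundary carries from the block summaries takes $O(\alpha(n))$ rounds and has cost $O(n/s)$. This holds with high probability because $n/s\geq\sqrt n$. Call it the \emph{block oracle}.

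\emph{Computing the carries.} Perform the following steps on all blocks in parallel.
\begin{enumerate}
    \item Prepare a qubit $t_0$ in $\ket{+}$. With $q_0=1$, compute
    \begin{align*}
        t_{i+1}=a_i\oplus p_i(a_i\oplus t_i),\qquad q_{i+1}=p_iq_i,\qquad 0\leq i<s.
    \end{align*}
    This takes at most two Toffoli gates per position. The first expression equals $\maj(a_i,b_i,t_i)$. By induction, $t_i=\gamma_i\oplus q_it_0$, where $\gamma_i$ is the local carry for incoming carry zero.
    \item The summary of the block is $(G,P)=(t_s\oplus q_st_0,\,q_s)$. Compute $G$, call the block oracle to write each $C_j$ in a fresh qubit, and uncompute $G$. The values $C_j$ depend only on $a$ and $b$.
    \item Add $t_0$ into the qubit holding $C_j$ and measure that qubit, with outcome $o_j$. For each $(a,b)$, exactly one value $t_0=C_j\oplus o_j$ survives, with amplitude $1/\sqrt2$. Replace every $t_i$ by $t_i\oplus o_jq_i$, using Clifford gates. Now $t_i=\gamma_i\oplus q_iC_j$ is the true carry.
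    \item The qubit $t_0$ duplicates $t_s$ of the preceding block, so a CNOT clears it. In the first block it is already zero. Erase $q_s,\ldots,q_1$, in this order, by the erasure rule.
\end{enumerate}
We have implemented $\ket{a,b}\mapsto\ket{a,b,c_1,\ldots,c_n}$ exactly. CNOT gates turn the carries and one fresh qubit into the bits of $a+b$. This proves the first claim.

\emph{Erasing the carries.} For addition in place, keep the carries and replace each $b_i$ by the sum bit $\sigma_i=a_i\oplus b_i\oplus c_i$. If $a_i\neq c_i$ then $b_i=\sigma_i\oplus1$, and otherwise $b_i$ does not affect $c_{i+1}$. Hence, as observed in \cite{draper},
\begin{align}
    c_{i+1}=\maj(a_i,\sigma_i\oplus1,c_i)=a_i(1\oplus p'_i)\oplus p'_ic_i,\qquad p'_i=a_i\oplus\sigma_i\oplus1.
    \label{eq:back}
\end{align}
\begin{enumerate}
    \setcounter{enumi}{4}
    \item In each block, erase the interior carries from the top down, using Eq.~\eqref{eq:back} and the erasure rule. Keep the boundary carries.
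    \item With $w_s=1$, compute the suffix products $w_i=p'_iw_{i+1}$. This takes at most one Toffoli gate per position. The summary of block $j$ for Eq.~\eqref{eq:back} is
    \begin{align}
        G'_j=\bigoplus_{i<s}a_i(w_i\oplus w_{i+1}),\qquad P'_j=w_0.
        \label{eq:quadratic}
    \end{align}
    \item Write $G'_j$ in a fresh qubit with one Toffoli gate, using $G'_j=C_{j+1}\oplus P'_jC_j$. Apply the block oracle to the summaries $(G'_j,P'_j)$, with the boundary carries as targets. This sets all of them to zero.
    \item Erase each $G'_j$ by the erasure rule, which applies because Eq.~\eqref{eq:quadratic} is quadratic. Then erase $w_0,\ldots,w_{s-1}$, in this order.
\end{enumerate}
Only $a$ and the sum remain. Steps 5--8 add $n+O(n/s)$ Toffoli gates. Apart from the block oracle, every step takes $O(s)$ rounds and uses $O(n)$ qubits.
\end{proof}
\end{theorem}

\paragraph{A version with small constants.}
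The lower Toffoli counts do not depend on Section~\ref{sec:toffoli}. The block oracle can instead be an ordinary linear-size prefix circuit, as in \cite{draper,sz}. The same eight steps then give $2n+O(n/s)$ and $3n+O(n/s)$ Toffoli gates in $O(s+\log n)$ rounds, for every sequence of outcomes.

\section{Conclusion}

With feed-forward and free Clifford gates, an exact adder with a linear Toffoli count does not need logarithmic reaction depth. Masked measurements implement wide AND gates in constantly many rounds at a cost proportional to their fan-in. With high probability, addition then takes $O(\alpha(n))$ rounds and fewer Toffoli gates than the known logarithmic-depth adders. We do not know whether $O(n)$ Toffoli gates and $O(1)$ rounds can be achieved together for binary addition, or whether $O(\alpha(n))$ Toffoli depth is possible at linear cost without measurements. We also have no proof that the leading constants $2$ and $3$ are optimal.

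\begin{thebibliography}{99}
\bibitem{fowler} A. G. Fowler, Time-optimal quantum computation, arXiv:1210.4626.
\bibitem{gidneyblock} C. Gidney, Quantum block lookahead adders and the wait for magic states, arXiv:2012.01624.
\bibitem{kang} C. Kang, A. Cowtan, A. Bene Watts, G. Dauphinais, and B. Ide, On reaction depth and fast fault-tolerant Boolean logic, arXiv:2611.24687.
\bibitem{gidneyhalving} C. Gidney, Halving the cost of quantum addition, Quantum \textbf{2}, 74 (2018).
\bibitem{draper} T. G. Draper, S. A. Kutin, E. M. Rains, and K. M. Svore, A logarithmic-depth quantum carry-lookahead adder, Quantum Inf. Comput. \textbf{6}, 351 (2006).
\bibitem{thapliyal} H. Thapliyal, E. Mu\~noz-Coreas, and V. Khalus, T-count and qubit optimized quantum circuit designs of carry lookahead adder, arXiv:2004.01826.
\bibitem{nie} J. Nie, J. Tang, X. Sun, and W. Zi, Ancilla-free optimal quantum adder, arXiv:2610.34446.
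\bibitem{wang} S. Wang et al., Optimal Toffoli-depth quantum adder, ACM Trans. Quantum Comput. (2025).
\bibitem{sz} A. Sobczyk and A. Zouzias, Prefix sums via Kronecker products, arXiv:2512.16309.
\bibitem{hs} P. H{\o}yer and R. \v{S}palek, Quantum fan-out is powerful, Theory Comput. \textbf{1}, 81 (2005).
\bibitem{tt} Y. Takahashi and S. Tani, Collapse of the hierarchy of constant-depth exact quantum circuits, Comput. Complexity \textbf{25}, 849 (2016).
\bibitem{ttk} Y. Takahashi, S. Tani, and N. Kunihiro, Quantum addition circuits and unbounded fan-out, arXiv:0910.2530.
\bibitem{sizeaccuracy} Size-accuracy tradeoffs for constant-depth multi-controlled Toffolis with fanouts, arXiv:2612.38288.
\bibitem{runways} C. Gidney, Approximate encoded permutations and piecewise quantum adders, arXiv:1905.08488.
\bibitem{ekl} A. Epperly, I. H. Kim, and M. Lee, Encoded reversible addition in constant Toffoli depth, arXiv:2610.41142.
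\bibitem{gkz} D. Gosset, R. Kothari, and C. Zhang, Multi-qubit Toffoli with exponentially fewer T gates, arXiv:2510.07223.
\bibitem{bchk} M. Beverland, E. Campbell, M. Howard, and V. Kliuchnikov, Lower bounds on the non-Clifford resources for quantum computations, Quantum Sci. Technol. \textbf{5}, 035009 (2020).
\bibitem{cfl} A. K. Chandra, S. Fortune, and R. Lipton, Unbounded fan-in circuits and associative functions, J. Comput. Syst. Sci. \textbf{30}, 222 (1985).
\bibitem{bib} J. Bar-Ilan and D. Beaver, Non-cryptographic fault-tolerant computing in a constant number of rounds of interaction, in Proc. PODC (1989), p.~201.
\bibitem{chudnovsky} D. V. Chudnovsky and G. V. Chudnovsky, Algebraic complexities and algebraic curves over finite fields, J. Complexity \textbf{4}, 285 (1988).
\bibitem{stv} I. E. Shparlinski, M. A. Tsfasman, and S. G. Vladut, Curves with many points and multiplication in finite fields, in Coding Theory and Algebraic Geometry, Lecture Notes in Math. \textbf{1518} (1992), p.~145.
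\bibitem{hab} W. Hesse, E. Allender, and D. A. M. Barrington, Uniform constant-depth threshold circuits for division and iterated multiplication, J. Comput. Syst. Sci. \textbf{65}, 695 (2002).
\bibitem{ksv} A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, \emph{Classical and Quantum Computation} (AMS, 2002).
\bibitem{kim} I. H. Kim, Catalytic $z$-rotations in constant $T$-depth, arXiv:2506.15147.
\bibitem{kimlaakkonen} I. H. Kim and T. Laakkonen, Any Clifford+T circuit can be controlled with constant T-depth overhead, arXiv:2512.24982.
\bibitem{amy} M. Amy et al., Catalytic embeddings of quantum circuits, arXiv:2305.07720.
\bibitem{jones} C. Jones, Distillation protocols for Fourier states in quantum computing, arXiv:1303.3066.
\end{thebibliography}

\end{document}
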